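# Log-linear differential abundance analysis with false discovery control at nearly minimal sequencing depth

Claude

*Autonomous unpublished manuscript*

## Abstract

LinDA tests for differential abundance by fitting linear models to log-ratio transformed counts and removing a bias shared by all taxa. Its false discovery rate guarantee assumes that the log counts have independent normal errors, which ignores the sampling of reads. We prove a guarantee for the multinomial counts themselves. With $n$ samples and $\lambda$ reads per taxon per sample, we show that LinDA's false discovery proportion can be asymptotically at least $4/5$ whenever $1\le\lambda=o(n^{1/4})$. We then give a modified procedure that controls this proportion in probability. With $m\ge n$ taxa of comparable abundance it needs only $\lambda\ge n^{-1+c}$, for any $c>0$, and the exponent $-1$ is optimal. The theorem allows covariates, arbitrarily sparse signals, and non-normal, zero-inflated and locally dependent abundances. The procedure also matches an oracle that knows every sampling fraction.

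## 1 Background

A sequencing experiment reports how a given number of reads is divided among $m$ taxa in each of $n$ samples. The investigator usually wants to know which taxa have an absolute abundance that changes with a covariate. Two obstacles arise: the total microbial load is unobserved, and many counts are zero.

Zhou, He, Chen and Zhang [1] addressed the first obstacle with LinDA. They regress centered log-ratio (CLR) transformed counts on the covariates, subtract the mode of the fitted coefficients, and apply the Benjamini–Hochberg (BH) procedure [2]. Their Theorem 1 gives asymptotic control of the false discovery rate (FDR). It assumes that the biological error plus the read-sampling error is exactly normal and independent across taxa. It also assumes that the noisy effects have their mode exactly at zero, and that signals are plentiful enough to keep the BH threshold bounded. Zeros lie outside this theorem and are handled in practice by pseudo-counts or imputation.

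Several methods work closer to the counts. Brill, Amir and Heller [3] showed that pseudo-counts can inflate error rates, and built tests that require a set of non-differential reference taxa. Wang [4] proved family-wise error control for two-sample comparisons with zeros, and proposed an FDR version without proof. Clausen and Willis [5] developed score tests for single taxa in a model for mean abundance. ADAPT [6] and CAFT [7] treat zeros as censored observations.

Related theory exists for continuous test statistics. Roquain and Verzelen [8] determined when BH with an estimated null distribution can mimic an oracle. Jin and Cai [9] and Kotekal and Gao [10] estimated the null location by Fourier methods. Liu and Shao [11] studied BH for non-normal data when the null location is known. We know of no FDR theorem for the covariate-adjusted log-linear model of [1] observed through multinomial counts at bounded depth.

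This paper supplies one, and shows that LinDA must be modified to obtain it. The argument has three parts.

(i) A random transformation turns the counts into an *exact* censored linear model with identically distributed errors in all samples. This uses the classical Poisson embedding of urn schemes [12]. A different randomization of counts was used for quantile regression in [13].

(ii) We fit this model with a loss that is unaffected by the censoring, following Powell's idea [14] in smoothed form [15]. Two-way fits of this kind are studied in panel data [16, 17]. We show that ours is uniformly equivalent, up to one common shift, to a fit that knows the sampling fractions. The ratio $m/n$ is essentially unrestricted, and almost all entries may be censored.

(iii) We estimate the shift by a mode, as in [1], but with a deconvolution kernel [18], in the spirit of [9, 10]. A vanishing adjustment of the p-values absorbs the remaining error.

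## 2 Results

Formal statements are in Section 5.5. Write $m_0$ for the number of non-differential taxa, $q$ for the target level, and FDP for the false discovery proportion.

**FDR control.** Theorem 1 compares with its predecessor as follows.

| | Theorem 1 of [1] | Theorem 1 below |
|---|---|---|
| Data | log counts, no zeros | multinomial counts; the fraction of zeros may tend to one |
| Errors | normal | no parametric form; zero inflation allowed |
| Dependence among taxa | none | each taxon may depend on $m^{o(1)}$ others |
| Effects | i.i.d., with the noisy mode exactly at zero | fixed, with zero the most frequent value |
| Amount of signal | enough to bound the BH threshold | no lower bound |
| Conclusion | $\limsup\mathrm{FDR}\le q$ | $\mathrm{FDP}\le qm_0/m+o_{\mathbb P}(1)$ |

**Power.** By Theorem 2, the discoveries differ in only $o_{\mathbb P}(m)$ taxa from those of an oracle that knows the sampling fractions. Sparse effects of order $\sqrt{\log m/(n\lambda)}$ are also found when $\lambda\le1$. Under deep sequencing, the loss of efficiency relative to LinDA can be made arbitrarily small.

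**Sequencing depth.** Theorem 3 gives a two-group example with log-normal abundances and equal library sizes. In it, LinDA rejects almost every true null hypothesis when $1\le\lambda=o(n^{1/4})$, and the responsible bias disappears when $\lambda/n^{1/4}\to\infty$. The new procedure works down to $\lambda=n^{-1+c}$. When $\lambda=o(1/n)$, no method can detect a bounded effect (Remark 1).

## 3 Discussion

The results are theoretical, and we report no simulations. The p-value adjustment decays only logarithmically, so the procedure may be conservative at moderate sizes. Logarithmic rates are inherent in estimating a null location when a constant fraction of the effects is nonzero [10]. Like rarefaction, the procedure is randomized. It has a prevalence parameter $\tau$ that must suit the rarest taxon analyzed, and we do not study data-driven choices of it.

Our conditions do not formally contain those of [1]. We require $(\log n)^2=o(m)$, and our identifiability condition differs from their mode condition. We also take the covariates to be bounded. For the sub-Gaussian covariates of [1], one can condition on the design and discard samples outside a large ball, at an arbitrarily small cost in efficiency. Mixed-effect models are not covered.

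## 4 Conclusions

The strategy of fitting a log-linear model and correcting one common bias can be justified for read counts. With pseudo-counts it can require a depth that grows with the sample size. With the transformation used here, it controls false discoveries at nearly the smallest depth that permits any detection.

## 5 Methods

### 5.1 Setup

The letters $c$ and $C$ stand for positive constants whose values may change between occurrences. Limits are taken as $m,n\to\infty$, and parameters may vary with $(m,n)$ unless they are called fixed. The level $q\in(0,1)$ is fixed.

Let $z_s=(u_s,1,\mathbf c_s^\top)^\top$ have fixed dimension, where $u_s$ is the covariate of interest. The absolute abundances satisfy
$$\log X_{is}=z_s^\top b_i+\epsilon_{is},\qquad b_i=(\alpha_i,\beta_i^\top)^\top,\qquad i=1,\dots,m,\tag{1}$$
where $\epsilon_{is}=-\infty$ is allowed and represents absence. We test the hypotheses $\alpha_i=0$.

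An arbitrary $X_{0s}\ge0$ collects the taxa that are not analyzed, and $S_s=\sum_{i=0}^mX_{is}>0$ is the total load. Given all abundances, the samples are sequenced independently with nonrandom library sizes $N_s$:
$$(Y_{0s},\dots,Y_{ms})\sim\mathrm{Multinomial}(N_s;\,X_{0s}/S_s,\dots,X_{ms}/S_s).\tag{2}$$
Put $Q=n^{-1}\sum_sz_sz_s^\top$ and $\rho=(Q^{-1})_{11}$.

### 5.2 Censored regression estimation

Fix an integer $k\ge1$. If $Y_{is}\ge k$, let $L_{is}$ be minus the logarithm of an independent $\mathrm{Beta}(k,Y_{is}-k+1)$ draw. Otherwise put $L_{is}=-\infty$. Lemma S1 shows that
$$L_{is}=\begin{cases}L^*_{is},&L^*_{is}>0,\\-\infty,&\text{otherwise},\end{cases}\qquad L^*_{is}=d_s+z_s^\top b_i+\epsilon_{is}-\log G_{is}.\tag{3}$$
Here the $G_{is}$ are i.i.d. $\mathrm{Gamma}(k,1)$ and independent of the abundances. The offset $d_s=\log(\Gamma_s/S_s)$, with $\Gamma_s\sim\mathrm{Gamma}(N_s+1,1)$, is the log sampling fraction.

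Fix $\kappa>0$ and a twice continuously differentiable function $\psi$ with $\psi=0$ on $[-\infty,0]$, $\psi=1$ on $[\kappa,\infty)$ and $\psi'>0$ on $(0,\kappa)$. Choose $\tau\in(0,1/2]$ and put $\nu=n\tau$. We minimize the convex function
$$\sum_{i,s}\Big\{\tau r_{is}+\int_{r_{is}}^\infty\psi(L_{is}-x)\,dx\Big\}\quad\text{over}\quad r_{is}=\tilde d_s+z_s^\top\tilde b_i,\quad\sum_i\tilde b_i=0.\tag{4}$$
Let $\hat r$ be the fitted array, $\tilde\alpha_i$ the first coordinate of the fitted $\tilde b_i$, and $Z_i=\sqrt\nu\,\tilde\alpha_i$. Define
$$\hat\sigma_i^2=\frac{\rho\hat v_i}{\hat w_i^2},\qquad\hat v_i=\frac1\nu\sum_s\{\psi(L_{is}-\hat r_{is})-\tau\}^2,\qquad\hat w_i=\frac1\nu\sum_s\psi'(L_{is}-\hat r_{is}).\tag{5}$$

### 5.3 Bias correction

As with CLR regression, the $Z_i$ share an unknown shift. For a bandwidth $h>0$, we estimate it by a maximizer $\hat\theta$ of
$$\hat f(x)=\frac1m\sum_{i=1}^m\int_{-1}^1(1-|t|)\cos\Big\{\frac{t(Z_i-x)}h\Big\}\exp\Big(\frac{t^2\hat\sigma_i^2}{2h^2}\Big)dt.\tag{6}$$
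The exponential factor cancels the estimation noise. Thus $\hat\theta$ targets the mode of the effects themselves.

### 5.4 Testing procedure

Let $\bar F(t)=\mathbb P\{|N(0,1)|>t\}$. For a small $\delta>0$, set
$$T_i=\frac{Z_i-\hat\theta}{\hat\sigma_i},\qquad T_i'=\frac{(|T_i|-\delta)_+}{1+\delta},\qquad p_i=\bar F(T_i').\tag{7}$$

**Algorithm 1.**

1. Draw the $L_{is}$, solve (4), and compute (5).
2. Compute $\hat\theta$ from (6).
3. Apply BH at level $q$ to the p-values (7), and call the rejection set $\mathcal R$.

If (4) has no unique minimizer or a later quantity is undefined, nothing is rejected.

### 5.5 Asymptotic FDR control

Write $\mathrm{FDP}=|\{i\in\mathcal R:\alpha_i=0\}|/(|\mathcal R|\vee1)$ and $\ell=\log(mn)$.

**Theorem 1.** *Assume (1), (2) and the following conditions.*

*(i) The $z_s$ are nonrandom, $\max_s\|z_s\|\le C$, and the eigenvalues of $Q$ are at least $c$.*

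*(ii) The vectors $(\epsilon_{1s},\dots,\epsilon_{ms})$ are i.i.d. over $s$. There is a graph on the taxa, with all degrees less than $D$, such that disjoint sets of taxa not joined by an edge have independent errors.*

*(iii) For each $i$ there is a number $a_i$ such that $\eta_{is}=\epsilon_{is}-\log G_{is}-a_i$ satisfies $\mathbb E\psi(\eta_{is})=\tau$ and $\mathbb E\psi'(\eta_{is})\ge c\tau$.*

*(iv) $\min_sN_s/\log n\to\infty$, and $\min_{i,s}N_s\exp(z_s^\top b_i+a_i)/S_s\ge2$ with probability tending to one.*

*(v) Every closed interval of length $c/\sqrt\nu$ contains at most $m_0-cm$ of the nonzero $\alpha_i$.*

*(vi) For some fixed $\gamma>0$,*
$$\xi:=\sqrt{\frac\ell{n\tau}}+\sqrt{\frac{D\ell^2}{m\tau}}=o(\tau^\gamma).$$

*(vii) $\delta\to0$, $h=o(\delta)$, $h^{-2}=o\{\log(1/\xi)\}$ and $\log D=o(\delta\log m)$.*

*Then, for every $\varepsilon>0$,*
$$\mathbb P\big(\mathrm{FDP}>qm_0/m+\varepsilon\big)\to0.$$
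*In particular, $\limsup\mathrm{FDR}\le q$.*

Condition (iii) is mild, and Lemma S2 verifies it in two cases. In the first, $\tau$ is fixed and the errors form any tight family of real variables, with no moments assumed. In the second, $k=1$, $\tau$ is small and may tend to zero, and $e^{\epsilon_{is}}$ has mean at least $c$ and bounded variance. The second case includes zero inflation. In both cases, the inequality in Condition (iv) holds when the typical count $N_se^{z_s^\top b_i}/S_s$ is at least $C\tau$.

Condition (v) identifies the null taxa. It holds for arbitrary effect sizes if $m_0\ge(1/2+c)m$, including the global null. It also allows the null taxa to be a minority when the nonzero effects are spread out. By comparison, the mode condition of [1] fails whenever all nonzero effects have the same sign, because the density in that condition then has a nonzero slope at zero.

For fixed $\tau$ and $D$, Condition (vi) says that $\log m=o(n)$ and $(\log n)^2=o(m)$. Whenever (vi) holds and $D=m^{o(1)}$, Condition (vii) is met by $h=\{\log(1/\xi)\}^{-1/3}$ and $\delta^2=\max(h,\log D/\log m)$.

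To describe power, put
$$w_i=\mathbb E\psi'(\eta_{is})/\tau,\qquad v_i=\mathrm{var}\{\psi(\eta_{is})\}/\tau,\qquad\sigma_i^2=\rho v_i/w_i^2,\qquad\mu_i=\sqrt\nu\,\alpha_i.$$
The $\sigma_i$ are bounded above and below, by Lemma S3. The *oracle* knows all $d_s$ and $\sigma_i$. It minimizes the loss in (4) for each taxon separately with $\tilde d_s=d_s$, obtaining slopes $\hat\alpha_i^\circ$. It then applies BH to $\bar F(\sqrt\nu|\hat\alpha_i^\circ|/\sigma_i)$, obtaining a set $\mathcal R^\circ$.

**Theorem 2.** *Assume the conditions of Theorem 1.*

*(a) The symmetric difference of $\mathcal R$ and $\mathcal R^\circ$ has size $o_{\mathbb P}(m)$. If at least $cm$ taxa have $|\mu_i|\ge c$, both sets have size of order $m$ in probability.*

*(b) Let $\mathcal A$ be a nonempty, nonrandom set of taxa such that, for some $\omega_n\to\infty$,*
$$\min_{i\in\mathcal A}|\mu_i|/\sigma_i\ge(1+c)\sqrt{2\log(m/|\mathcal A|)}+\omega_n.$$
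*Then $|\mathcal R\cap\mathcal A|/|\mathcal A|\to1$ in probability.*

**Remark 1 (optimal depth).** Let $N_s=\lambda m$ with $\lambda\le1$, and take $k=1$ and errors as in Lemma S2(b). Suppose that the taxa are comparable, meaning that $S_s\le Cme^{z_s^\top b_i}$ for all $i,s$ with probability tending to one. Let $\tau$ be a small constant times $\lambda$. If $m\ge n$, both $D$ and $\log m$ are $n^{o(1)}$, and $\lambda\ge n^{-1+c}$, then Conditions (iii), (iv) and (vi) hold. By Theorem 2(b), effects of size $C\sqrt{\log m/(n\lambda)}$ are then found. Any order larger than $(n\lambda)^{-1/2}$ suffices if a constant fraction of the taxa have such effects.

Conversely, take binary $u_s$ and $X_{0s}=0$, with all errors and coefficients equal to zero. Change one $\alpha_i$ to a bounded value $\alpha$. The Kullback–Leibler divergence per read is at most
$$\log\{1+(e^\alpha-1)/m\}-\alpha/m\le C\alpha^2/m,$$
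so the total divergence is at most $Cn\lambda\alpha^2$. By Pinsker's inequality, no test has power exceeding its size by more than $o(1)$ when $n\lambda\alpha^2\to0$. In particular, no bounded effect is detectable when $\lambda=o(1/n)$.

**Remark 2 (deep sequencing).** Consider normal errors as in [1], fixed $\tau$, and $\psi(x)=\psi_1(x/\kappa)$. The asymptotic variance of our slope estimator is $\sigma_i^2/\nu$, which equals $\rho/n$ times $\mathrm{var}\{\psi(\eta_{is})\}/\{\mathbb E\psi'(\eta_{is})\}^2$. As $\kappa\to\infty$, dominated convergence shows that this ratio tends to $\mathrm{var}(\epsilon_{is})+\mathrm{var}(\log G_{is})$. The last term tends to zero as $k\to\infty$. Large fixed $k$ and $\kappa$ therefore bring the variance arbitrarily close to the value $\rho\,\mathrm{var}(\epsilon_{is})/n$ that LinDA attains on exact proportions. Condition (iv) holds for these choices when the libraries are large enough.

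The last theorem concerns LinDA itself. We use the pseudo-count $1/2$, which [1] prescribes when library size is unrelated to $u_s$.

**Theorem 3.** *Let $u_s=0$ in half of the samples and $u_s=1$ in the rest, with no other covariates. Let $X_{0s}=0$ and $N_s=\lambda m$, and let the errors be i.i.d. $N(0,1)$. One fifth of the taxa have $(\alpha_i,\beta_i)=(1,0)$. The others have $\alpha_i=0$ and intercepts $\beta_i$ equally spaced in $[0,1]$.*

*(a) If $\lambda\ge c$ and $\lambda=o(n^{1/4})$, LinDA has $\mathrm{FDP}\ge4/5-o_{\mathbb P}(1)$. This holds whatever common value is subtracted in its bias-correction step.*

*(b) If $\lambda/n^{1/4}\to\infty$, the CLR slopes computed from the counts and from the exact proportions differ by $o(n^{-1/2})$ in root mean square, uniformly over taxa.*

Theorem 1 applies to this example when $\lambda\ge c$, $\log m=o(n)$ and $n\le m^C$, with $k=1$ and a small fixed $\tau$. Indeed, Rosenthal's inequality gives $\max_sS_s\le Cm$ with probability tending to one.

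# Supplementary notes

## S1 Technical details

We state seven lemmas, prove them, and then prove the theorems. Lemmas S3–S6 assume the conditions of Theorem 1.

Put $\xi_1=\sqrt{\ell/\nu}$ and $\xi_2=\sqrt{D\ell/(m\tau)}$, so that $\xi=\xi_1+\sqrt\ell\,\xi_2$. Condition (vi) gives $\tau\ge1/n$ eventually. An event is called *overwhelming* if its complement has probability at most $C(mn)^{-10}$. Define
$$g_{is}(x)=1-\psi(\eta_{is}-x)/\tau,\qquad M_{is}=1+\tau^{-1}\mathbb I(\eta_{is}>-1/3).$$
Written without an argument, $g_{is}$ and $g_{is}'$ denote values at zero. Thus $\mathbb Eg_{is}=0$, $\mathbb Eg_{is}'=w_i$ and $\tau\mathbb Eg_{is}^2=v_i$. Let
$$U_i=-(w_iQ)^{-1}\frac1n\sum_sz_sg_{is},\qquad\zeta_i=\sqrt\nu\,(U_i)_1,\qquad W_i=\sqrt\nu\,\|U_i\|.$$
Then $\zeta_i$ has mean zero and variance $\sigma_i^2$. The rows $(\eta_{i1},\dots,\eta_{in})$ have the dependency graph of Condition (ii). We write $\imath=\sqrt{-1}$.

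**Lemma S1.** *The abundances, the counts and the $L_{is}$ can be realized on a probability space on which (3) holds.*

**Lemma S2.** *Condition (iii) holds, with $c\le\tau e^{a_i}\le C$, in either of the following cases.*

*(a) $\tau$ is fixed, and the errors are real-valued and uniformly tight.*

*(b) $k=1$, $\mathbb Ee^{\epsilon_{is}}\ge c$, $\mathbb Ee^{2\epsilon_{is}}\le C$, and $\tau$ is below a sufficiently small constant.*

**Lemma S3.** *The following hold uniformly in $i$ and $s$.*

*(a) $|g_{is}(x)|+|g_{is}'(x)|+|g_{is}''(x)|\le CM_{is}$ for $|x|\le1/3$. Also $M_{is}\le2/\tau$, $\mathbb EM_{is}\le C$ and $c\le w_i,v_i,\sigma_i\le C$.*

*(b) Let $a>0$ be nonrandom. If $f_1,\dots,f_n$ are independent and $|f_s|\le aM_{is}$ for a given $i$, then with overwhelming probability*
$$\Big|n^{-1}\sum_s(f_s-\mathbb Ef_s)\Big|\le Ca\xi_1.\tag{S1}$$
*If $f_i$ is a function of row $i$ and $|f_i|\le aM_{is}$ for a given $s$, then with overwhelming probability*
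$$\Big|m^{-1}\sum_i(f_i-\mathbb Ef_i)\Big|\le Ca\xi_2.\tag{S2}$$

*(c) $\mathbb EW_i^2\le C$, and the distribution function of $\zeta_i/\sigma_i$ is uniformly within $C\xi$ of the standard normal one. For real $t$ and $x>0$,*
$$|\mathbb Ee^{\imath t\zeta_i}-e^{-t^2\sigma_i^2/2}|\le C\xi|t|^3,$$
$$\mathbb P(|\zeta_i|\ge x\sigma_i)\le2\exp\Big(-\frac{x^2}{2+Cx/\sqrt\nu}\Big),\qquad\mathbb P(W_i\ge x)\le Ce^{-c\min(x^2,\,x\sqrt\nu)}.$$

**Lemma S4.** *With probability tending to one, (4) has a unique minimizer, and there is a random $\theta$ such that, for all $i$,*
$$|Z_i-\theta-\mu_i-\zeta_i|\le C\xi(1+W_i),\qquad|\hat\sigma_i-\sigma_i|\le C\xi,\qquad|\sqrt\nu\,\hat\alpha_i^\circ-\mu_i-\zeta_i|\le C\xi W_i.$$

**Lemma S5.** *With probability tending to one, $|\hat\theta-\theta|\le Ch$.*

**Lemma S6.** *Let $I_i(t)$ be the indicator of the event that $|\zeta_i|/\sigma_i\ge t+\delta(1+t)/2$ or $W_i\ge(1+t)/\sqrt\xi$. Uniformly in $i$ and $0\le t\le\bar F^{-1}(q/m)$,*
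$$\mathbb EI_i(t)\le\{1+o(1)\}\bar F(t)e^{-\delta t^2/8}.$$

**Lemma S7.** *Let $Y\sim\mathrm{Binomial}(N,\pi)$ and $\chi=N\pi>0$. There is a number $c_N$, depending only on $N$, such that uniformly in $N$ and $\pi$,*
$$\mathbb E\log(Y+\tfrac12)=c_N+\log\pi-\frac1{24\chi^2}+O(\chi^{-3}),\qquad\mathbb E\{\log(Y+\tfrac12)-\log\chi\}^2\le C(\chi^{-1}+\chi^{-2}).$$

### Proof of Lemma S1

Take independent unit-rate Poisson processes, one for each $(i,s)$ with $0\le i\le m$, independent of the abundances. Run process $(i,s)$ at speed $X_{is}$. Its $k$th arrival occurs at time $G_{is}/X_{is}$.

Given the abundances, the superposition for sample $s$ has rate $S_s$. Its $(N_s+1)$th arrival occurs at time $\Gamma_s/S_s=e^{d_s}$. The taxon labels of the arrivals are i.i.d. with probabilities $X_{is}/S_s$ and are independent of the arrival times. Hence the counts among the first $N_s$ arrivals have law (2).

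After division by $e^{d_s}$, the first $N_s$ arrival times are uniform order statistics. Given the abundances and counts, the rescaled times of the different taxa are therefore independent uniform samples of sizes $Y_{is}$. If $Y_{is}\ge k$, the $k$th smallest time of taxon $i$ has the $\mathrm{Beta}(k,Y_{is}-k+1)$ law and equals $G_{is}/(X_{is}e^{d_s})=e^{-L_{is}^*}$. Finally, $Y_{is}\ge k$ exactly when this ratio is below one. ∎

### Proof of Lemma S2

(a) The variables $\epsilon_{is}-\log G_{is}$ are uniformly tight, so the equation $\mathbb E\psi(\eta_{is})=\tau$ has a bounded solution $a_i$. Their densities are uniformly bounded below on each compact set, which gives $\mathbb E\psi'(\eta_{is})\ge c$.

(b) Put $V=e^{\epsilon_{is}}$ and $y=e^{-a_i}$. The survival function and the density of $\eta_{is}$ at $x$ are
$$\mathbb E\{1-\exp(-Vye^{-x})\}\quad\text{and}\quad\mathbb E\{Vye^{-x}\exp(-Vye^{-x})\}.$$
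For $x\ge0$, both equal $ye^{-x}\mathbb E(V)\{1+O(y)\}$. Integrating against $\psi'$ shows that $\mathbb E\psi(\eta_{is})$ and $\mathbb E\psi'(\eta_{is})$ are both of exact order $y$ for small $y$. The claim follows by continuity in $y$. ∎

### Proof of Lemma S3

(a) If $\eta_{is}\le-1/3$, then $g_{is}(x)=1$ for $|x|\le1/3$. This gives the first bound.

The $\mathrm{Gamma}(k,1)$ distribution function satisfies $yF_k'(y)\le kF_k(y)$. Hence $J_i(x)=\mathbb P(\eta_{is}>x)=\mathbb EF_k(e^{\epsilon_{is}-a_i-x})$ satisfies $-J_i'\le kJ_i$. Since $J_i(\kappa)\le\mathbb E\psi(\eta_{is})=\tau$, we get $J_i(-1/3)\le C\tau$. It follows that $\mathbb EM_{is}$, $w_i$ and $v_i$ are at most $C$, and that the density of $\eta_{is}$ on $(0,\kappa)$ is at most $C\tau$.

Condition (iii) gives $w_i\ge c$, and thus $\mathbb P(0<\eta_{is}<\kappa)\ge c\tau$. The length of $\{x\in(0,\kappa):|\psi(x)-\tau|\le\varepsilon\}$ tends to zero with $\varepsilon$, uniformly in $\tau$. For a small fixed $\varepsilon$, the density bound then gives $\mathbb P\{|\psi(\eta_{is})-\tau|>\varepsilon\}\ge c\tau$. Hence $v_i\ge c$. The bounds on $\sigma_i$ follow from Condition (i).

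(b) The summands are bounded by $2a/\tau$ and have variance at most $Ca^2/\tau$, so (S1) is Bernstein's inequality. For (S2), color the graph with at most $D$ colors, as in [19], and apply Bernstein's inequality within each class. A class of size $m'$ contributes at most $Ca(\sqrt{m'\ell/\tau}+\ell/\tau)$. The sum over classes is at most $Cam(\xi_2+\xi_2^2)$.

(c) The vector $\sqrt\nu\,U_i$ is a sum of independent centered vectors. Their norms are at most $C/\sqrt\nu$, and their second moments sum to at most $C$. Their third moments therefore sum to at most $C/\sqrt\nu\le C\xi$. The claims follow from the Berry–Esseen theorem, Lindeberg's replacement argument and Bernstein's inequality. ∎

### Proof of Lemma S4

Let $\mathcal X$ be the space of arrays of the form $x_{is}=e_s+z_s^\top\Delta_i$. It contains $r_{is}^*=d_s+z_s^\top b_i+a_i$, and $L^*=r^*+\eta$.

By Condition (iv) and a Chernoff bound for $\Gamma_s/N_s$, with probability tending to one all $r_{is}^*$ are at least $\log(3/2)>1/3$. On this event,
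$$\tau-\psi(L_{is}-r_{is}^*-x)=\tau g_{is}(x)\qquad\text{for }|x|\le1/3,$$
because for a censored entry both values of $\psi$ are zero. Therefore, for $x\in\mathcal X$ with $\|x\|_\infty<1/3$, the array $r^*+x$ is stationary for (4) exactly when
$$\frac1n\sum_sz_sg_{is}(x_{is})=0\ \text{ for all }i,\qquad\frac1m\sum_ig_{is}(x_{is})=0\ \text{ for all }s.\tag{S3}$$
These equations involve only $\eta$. We solve the two families separately, add the solutions, and correct the sum.

*Step 1: the equations for taxa.* By (S1), there is an overwhelming event $E_i$, depending only on row $i$, on which $n^{-1}\sum_sM_{is}\le C$ and
$$\|U_i\|+\Big\|\frac1n\sum_sz_sz_s^\top(g_{is}'-w_i)\Big\|+\Big|\frac1n\sum_s\tau g_{is}^2-v_i\Big|\le C\xi_1.$$
On $E_i$, consider the map
$$\Delta\mapsto\Delta-(w_iQ)^{-1}n^{-1}\sum_sz_sg_{is}(z_s^\top\Delta).$$
It sends $0$ to $U_i$ and has Lipschitz constant at most $C\xi_1$ on the ball of radius $2\|U_i\|$. It therefore has a fixed point $\Delta_i^\circ$ with
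$$\|\Delta_i^\circ-U_i\|\le C\xi_1\|U_i\|.\tag{S4}$$
The Hessian of the oracle's convex loss is positive definite there. Hence $\hat\alpha_i^\circ=\alpha_i+(\Delta_i^\circ)_1$, which proves the last assertion of the lemma.

Set $\Delta_i^\circ=0$ off $E_i$, and put $x_{is}^{(1)}=z_s^\top\Delta_i^\circ$. On $E_i$,
$$g_{is}(x_{is}^{(1)})-g_{is}=g_{is}'z_s^\top U_i+O(\xi_1M_{is}\|U_i\|).$$
Separating the $s$th summand of $U_i$ from the others, which are centered and independent of it, gives
$$\|\mathbb E(g_{is}'U_i)\|\le C/\nu,\qquad\mathbb E(M_{is}\|U_i\|)\le C/\sqrt\nu.$$
The complement of $E_i$ contributes at most $C\tau^{-2}(mn)^{-10}$. Thus $g_{is}(x_{is}^{(1)})-g_{is}$ has mean $O(\xi_1/\sqrt\nu)$. It is also a function of row $i$ bounded by $C\xi_1M_{is}$. By (S2), with overwhelming probability,
$$\Big|\frac1m\sum_i\{g_{is}(x_{is}^{(1)})-g_{is}\}\Big|\le C\xi_1\xi_2+C\xi_1/\sqrt\nu\le C\xi/\sqrt\nu.\tag{S5}$$

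*Step 2: the equations for samples.* Let $F_s$ be the event that
$$\frac1m\sum_iM_{is}\le C,\qquad\Big|\frac1m\sum_ig_{is}\Big|+\Big|\frac1m\sum_i(g_{is}'-w_i)\Big|\le C\xi_2.$$
It depends only on column $s$, and it is overwhelming by (S2). Put
$$\mathcal Y=\Big\{y\in\mathbb R^m:\|y\|_\infty\le\sqrt{\xi_2},\ \sum_iw_iy_i=0\Big\}.$$
On $F_s$ and for $y\in\mathcal Y$, the function $e\mapsto m^{-1}\sum_ig_{is}(y_i+e)$ is $O(\sqrt{\xi_2})$ at zero. Its derivative is at least $c$ on a fixed neighborhood of zero. It has a unique root $e_s(y)$ there, which is continuous in $y$ and satisfies
$$|e_s(y)|\le C\Big|m^{-1}\sum_ig_{is}(y_i)\Big|.$$
Since $\mathbb Eg_{is}(y_i)=w_iy_i+O(\xi_2)$, (S2) shows that $|e_s(y)|\le C\xi_2$ with overwhelming probability, for each given $y$.

We now choose $y$ to center the resulting scores. Define
$$\Theta_i(y)=y_i-w_i^{-1}\mathbb E\big[g_{is}\{y_i+e_s(y)\}\,\mathbb I(F_s)\big].$$
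This does not depend on $s$, because the columns are identically distributed. The map $\Theta$ is continuous, and $\sum_iw_i\Theta_i(y)=0$ by the definition of $e_s$. The expectation equals $w_iy_i+O(\xi_2)$, so $\|\Theta(y)\|_\infty\le C\xi_2$. Hence $\Theta$ maps $\mathcal Y$ into itself. Brouwer's theorem gives a nonrandom $y$, with $\|y\|_\infty\le C\xi_2$, at which all these expectations vanish.

For this $y$, put $x_{is}^{(2)}=y_i+e_s(y)$ on the overwhelming event $F_s'=F_s\cap\{|e_s(y)|\le C\xi_2\}$, and $x_{is}^{(2)}=0$ otherwise. The differences $g_{is}(x_{is}^{(2)})-g_{is}$ are independent over $s$. They are bounded by $C\xi_2M_{is}$ and have mean $O\{\tau^{-1}(mn)^{-10}\}$. By (S1), with overwhelming probability,
$$\Big\|\frac1n\sum_sz_s\{g_{is}(x_{is}^{(2)})-g_{is}\}\Big\|\le C\xi_1\xi_2\le C\xi/\sqrt\nu.\tag{S6}$$

*Step 3: an approximate solution.* From now on, work on the intersection of all $E_i$, all $F_s'$, and the events (S5) and (S6) for all $s$ and $i$. Its probability tends to one. The array $x^0=x^{(1)}+x^{(2)}$ belongs to $\mathcal X$, and $\|x^0\|_\infty\le C\xi$. The bound on $g_{is}''$ gives
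$$g_{is}(x_{is}^0)=g_{is}(x_{is}^{(1)})+g_{is}(x_{is}^{(2)})-g_{is}+O(\xi_1\xi_2M_{is}).$$
The array $x^{(1)}$ solves the first family in (S3), and $x^{(2)}$ solves the second. By (S5) and (S6), every left side in (S3) is therefore $O(\xi/\sqrt\nu)$ at $x^0$.

*Step 4: the Jacobian.* Give arrays the inner product $(mn)^{-1}\sum_{i,s}w_ix_{is}x_{is}'$, with norm $\|\cdot\|_2$. Define
$$(P_1x)_{is}=\frac{\sum_jw_jx_{js}}{\sum_jw_j},\qquad(P_2x)_{is}=z_s^\top Q^{-1}\frac1n\sum_tz_tx_{it}.$$
These are commuting orthogonal projections, bounded in the supremum norm. The projection onto $\mathcal X$ is $P=P_1+(I-P_1)P_2$. If $|f_{is}|\le aM_{is}$ for all $i,s$, then $\|Pf\|_\infty\le Ca$, because all row and column averages of $M$ are bounded.

For $x\in\mathcal X$, let $\Psi(x)$ be the image under $P$ of the array $g_{is}(x_{is})/w_i$. Then (S3) says that $\Psi(x)=0$, and
$$\|\Psi(x^0)\|_\infty\le C\xi/\sqrt\nu,\qquad\|\Psi'(x)-\Psi'(0)\|_{\infty\to\infty}\le C\|x\|_\infty\quad(\|x\|_\infty<1/3).\tag{S7}$$
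Moreover $\Psi'(0)=I+B$. Here $Bx=P(A\circ x)$, $A_{is}=g_{is}'/w_i-1$, and $\circ$ is the entrywise product. In particular, $\|B\|_{\infty\to\infty}\le C$.

We use the matrix Chernoff inequality [20] in the following form. Suppose independent positive semidefinite $m\times m$ matrices have norm at most $R$, and the mean of their sum has norm at most $\bar\mu$. For $t\ge2e\bar\mu$, their sum has norm at least $t$ with probability at most $m2^{-t/R}$.

Apply this to $A_sA_s^\top\mathbb I(F_s)$, where $A_s$ is column $s$ of $A$. On $F_s$ we have $\|A_s\|^2\le Cm/\tau$. Bounding row sums gives $\|\mathbb EA_sA_s^\top\|\le CD/\tau$. Hence, with probability tending to one,
$$\frac{\|A\|_{\mathrm{op}}^2}{mn}\le C\Big(\frac D{m\tau}+\frac\ell{n\tau}\Big)\le C\xi^2.\tag{S8}$$

Split $x\in\mathcal X$ as $x'+x''$, where $x'=P_1x$ has entries $e_s$ and $x''$ has entries $z_s^\top\Delta_i$. In either norm, both parts have size at most $2\|x\|$. To bound $Bx$, it suffices to bound four terms.

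- The entries of $P_1(A\circ x')$ are $O(\xi_2|e_s|)$, by $F_s$. Those of $P_2(A\circ x'')$ are $O(\xi_1\|\Delta_i\|)$, by $E_i$. Both terms are $O(\xi\|x\|)$ in either norm.
- The entries of $P_1(A\circ x'')$ are $z_s^\top\sum_jA_{js}w_j\Delta_j/\sum_jw_j$. Those of $P_2(A\circ x')$ are $z_s^\top Q^{-1}n^{-1}\sum_tA_{it}z_te_t$. By (S8), both terms have $\|\cdot\|_2$ at most $C\xi\|x\|_2$. Since $|A_{is}|\le C/\tau$, both have supremum norm at most $C\tau^{-1}\|x\|_2$.

Consequently,
$$\|Bx\|_2\le C\xi\|x\|_2,\qquad\|Bx\|_\infty\le C\xi\|x\|_\infty+C\tau^{-1}\|x\|_2.$$
Fix an integer $j\ge1/\gamma$. Applying the second bound to $B^jx$ and using Condition (vi), we find
$$\|B^{j+1}\|_{\infty\to\infty}\le C(\xi+\tau^{-1}\xi^j)=o(1).$$
The Neumann series now gives $\|(I+B)^{-1}\|_{\infty\to\infty}\le C$.

*Step 5: the exact solution.* By (S7), the map $x\mapsto x-(I+B)^{-1}\Psi(x)$ is a contraction of a supremum-norm ball of radius $C\xi/\sqrt\nu$ about $x^0$. Its fixed point $\hat x$ solves (S3), and $\Psi'(\hat x)$ is invertible. This derivative is a positive multiple of the Hessian of the convex function (4). Hence $\hat r=r^*+\hat x$ is the unique minimizer.

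Regress row $i$ of $\hat r=r^*+x^0+(\hat x-x^0)$ on the $z_s$, and take the coefficient of $u_s$. The constants $a_i$ and $y_i$ contribute nothing. The terms $\tilde d_s$, $d_s$ and $e_s(y)$ contribute the same amount for every $i$. Thus, for a common $\theta$,
$$\tilde\alpha_i=\theta/\sqrt\nu+\alpha_i+(\Delta_i^\circ)_1+O(\xi/\sqrt\nu).$$
Together with (S4), this proves the expansion of $Z_i$.

Finally, $\hat w_i=n^{-1}\sum_sg_{is}'(\hat x_{is})$ and $\hat v_i=n^{-1}\sum_s\tau g_{is}(\hat x_{is})^2$. Both summands have Lipschitz constant at most $CM_{is}$, and $\|\hat x\|_\infty\le C\xi$. On $E_i$, it follows that $|\hat w_i-w_i|+|\hat v_i-v_i|\le C\xi$. ∎

### Proof of Lemma S5

Let $K(y)=\int_{-1}^1(1-|t|)\cos(ty)\,dt=2(1-\cos y)/y^2$. Then $K(0)=1$ and $0\le K(y)\le\min(1,4/y^2)$. Put
$$f(x)=m^{-1}\sum_iK\{(\theta+\mu_i-x)/h\}.$$
On the event of Lemma S4,
$$\sup_x|\hat f(x)-f(x)|\le\int_{-1}^1\Big|\frac1m\sum_ie^{\imath t\mu_i/h}\big\{e^{\imath t\zeta_i/h+t^2\sigma_i^2/(2h^2)}-1\big\}\Big|dt+\frac{e^{C/h^2}\xi}m\sum_i(1+W_i).$$
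By Lemma S3(c), the average inside the integral has mean at most $e^{C/h^2}\xi$ in modulus. By the dependency graph, its variance is at most $e^{C/h^2}D/m\le e^{C/h^2}\xi^2$. The right side thus has expectation at most $e^{C/h^2}\xi$, which tends to zero by Condition (vii).

We have $f(\theta)\ge m_0/m$. Now take $x\ne\theta$. The null taxa contribute at most $4h^2/(x-\theta)^2$ to $f(x)$. By Condition (v), the non-null taxa with $|\theta+\mu_i-x|\le c/2$ contribute at most $m_0/m-c$. The remaining taxa contribute $O(h^2)$.

Therefore $f(x)\le f(\theta)-c/2$ whenever $|x-\theta|\ge Ch$, for a large enough $C$. The function $\hat f$ is continuous and vanishes at infinity. With probability tending to one, it has a maximizer, and every maximizer lies within $Ch$ of $\theta$. ∎

### Proof of Lemma S6

In the stated range, $1+t\le C\sqrt\ell\le C\xi\sqrt\nu$. Lemma S3(c) gives
$$\mathbb P\{W_i\ge(1+t)/\sqrt\xi\}\le Ce^{-c(1+t)^2/\xi}.$$
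This is uniformly $o\{\bar F(t)e^{-\delta t^2/8}\}$, since $\bar F(t)\ge ce^{-t^2}$. It remains to bound the probability that $|\zeta_i|/\sigma_i\ge(1+\delta/2)t$.

For $t\le1/\delta$, use the normal approximation and the inequality $\bar F(t+u)\le\bar F(t)e^{-tu}$. They bound this probability by $\bar F(t)e^{-\delta t^2/2}+C\xi$. The last term is negligible, because $\xi e^{2/\delta^2}\to0$ by Condition (vii).

For $t>1/\delta$, we have $t/\sqrt\nu\le C\xi=o(\delta)$. The exponential inequality in Lemma S3(c) gives the bound $2e^{-t^2/2-\delta t^2/3}$. Since $\bar F(t)\ge ce^{-t^2/2}/t$ and $\delta t^2\ge t$, the ratio of this bound to $\bar F(t)e^{-\delta t^2/8}$ is at most $Cte^{-5t/24}$. This tends to zero uniformly over $t>1/\delta$. ∎

### Proof of Lemma S7

Let $H_y=\sum_{j=1}^y1/j$, and let $\gamma_E$ be Euler's constant. The expansion $H_y-\gamma_E=\log(y+\frac12)+1/(24y^2)+O(y^{-3})$, see [21], implies that for all integers $y\ge0$,
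$$\log(y+\tfrac12)=H_y-\gamma_E-\frac1{24(y+1)(y+2)}+O\Big\{\frac1{(y+1)(y+2)(y+3)}\Big\}.$$
From $H_y=\int_0^1\{1-(1-x)^y\}x^{-1}dx$ we obtain
$$\mathbb EH_Y=H_N+\log\pi+\int_\pi^1\frac{(1-x)^N}x\,dx,$$
and the last integral is at most $e^{-\chi}/\chi$. Also,
$$\mathbb E\frac1{(Y+1)\cdots(Y+j)}=\frac{\mathbb P\{\mathrm{Binomial}(N+j,\pi)\ge j\}}{(N+1)\cdots(N+j)\pi^j}\le\chi^{-j}.$$
For $j=2$ this equals $\chi^{-2}+O(\chi^{-3})$, since $N\ge\chi$. The first claim follows with $c_N=H_N-\gamma_E$.

For the second claim, use $(\log a-\log b)^2\le(a-b)^2/(ab)$ and the Cauchy–Schwarz inequality, together with $\mathbb E(Y+\frac12-\chi)^4\le C(1+\chi)^2$ and $\mathbb E(Y+\frac12)^{-2}\le8\chi^{-2}$. ∎

### Proof of Theorem 1

Work on the events of Lemmas S4 and S5. Suppose that $\alpha_i=0$ and $T_i'\ge t>0$, so that $|T_i|\ge t+\delta(1+t)$. If $W_i<(1+t)/\sqrt\xi$, then
$$\frac{|\zeta_i|}{\sigma_i}\ge(1-C\xi)\{t+\delta(1+t)\}-C(\sqrt\xi+h)(1+t)\ge t+\frac{\delta(1+t)}2,$$
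because $\sqrt\xi+h=o(\delta)$. In either case $I_i(t)=1$.

If $\mathcal R$ is nonempty, it equals $\{i:T_i'\ge\hat t\}$, where $m\bar F(\hat t)=q|\mathcal R|$. Put $V(t)=\sum_{i:\alpha_i=0}I_i(t)$, which is nonincreasing in $t$. Then
$$\mathrm{FDP}\le\frac{qV(\hat t)}{m\bar F(\hat t)}.$$
It suffices to show that, for each fixed $\varepsilon>0$, with probability tending to one,
$$V(t)\le(1+\varepsilon)^2m_0\bar F(t)\quad\text{for all }t\ge0.\tag{S9}$$

Condition (vii) and $\xi\ge m^{-1/2}$ imply $\delta\log m\to\infty$. Define $t_1$ by $m\bar F(t_1)=m^{\delta/10}$. Eventually $t_1^2\ge\log m$, so Lemma S6 gives
$$\mathbb EV(t_1)\le2m^{\delta/10-\delta/8}\to0.$$
With probability tending to one, $V$ therefore vanishes on $[t_1,\infty)$.

For smaller $t$ we use a grid, a standard device in this setting (compare [11]). Define $t_j$ by $\bar F(t_j)=\min\{1,(1+\varepsilon)^{j-1}\bar F(t_1)\}$, stopping when $t_j=0$. Lemma S6 gives $\mathbb EV(t_j)\le\{1+o(1)\}m_0\bar F(t_j)$. Each $I_i$ depends only on row $i$, so $\mathrm{var}\,V(t_j)\le D\,\mathbb EV(t_j)$. Condition (v) gives $m_0\ge cm$. By Chebyshev's inequality,
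$$\sum_j\mathbb P\{V(t_j)>(1+\varepsilon)m_0\bar F(t_j)\}\le\sum_j\frac{CD}{\varepsilon^2m_0\bar F(t_j)}\le C_\varepsilon Dm^{-\delta/10}\to0.$$
Monotonicity between grid points yields (S9). The statement about FDR follows because $\mathrm{FDP}\le1$. ∎

### Proof of Theorem 2

(a) Put $O_i=|\mu_i+\zeta_i|/\sigma_i$. On the events of Lemmas S4 and S5, both $T_i'$ and the oracle statistic differ from $O_i$ by at most $C\delta(1+W_i+O_i)$. For fixed $t>0$, all three lie on the same side of $t$ unless $W_i>\delta^{-1/2}$ or $|O_i-t|\le C_t\sqrt\delta$. By Lemma S3(c) and Markov's inequality, there are $o_{\mathbb P}(m)$ such exceptions.

It suffices to argue along subsequences on which the empirical distribution of the $|\mu_i|/\sigma_i$ converges weakly on $[0,\infty]$ to some $\Pi$. Define
$$S_\infty(t)=\int\mathbb P\{|x+N(0,1)|>t\}\,d\Pi(x).$$
The proportion of taxa with $O_i\ge t$ has mean tending to $S_\infty(t)$ and variance at most $D/m$. For both procedures, the proportion of statistics exceeding $t$ therefore converges to $S_\infty(t)$ in probability. By monotonicity, the convergence is uniform on compact subsets of $(0,\infty)$.

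If $\Pi$ is the point mass at zero, then $S_\infty=\bar F$. Both BH thresholds diverge, and both rejection sets have size $o_{\mathbb P}(m)$.

Otherwise $S_\infty/\bar F$ increases strictly from $1$ to $\infty$. This is because the density ratio of $|x+N(0,1)|$ to $|N(0,1)|$ is $e^{-x^2/2}\cosh(xt)$, which is strictly increasing and unbounded in $t$ for $x>0$. Both BH thresholds then converge to the unique $t_*$ with $\bar F(t_*)=qS_\infty(t_*)$. Up to $o_{\mathbb P}(m)$ taxa, both sets equal $\{i:O_i\ge t_*\}$, whose relative size tends to $S_\infty(t_*)>0$. This second case always occurs when $cm$ taxa have $|\mu_i|\ge c$.

(b) Define $t_{\mathcal A}$ by $m\bar F(t_{\mathcal A})=q|\mathcal A|/2$. Since $\bar F(t)\le e^{-t^2/2}$, we have $t_{\mathcal A}\le\sqrt{2\log(m/|\mathcal A|)}+C$. Lemmas S4 and S5 give, for all $i$,
$$T_i'\ge(1-C\delta)|\mu_i|/\sigma_i-C(1+W_i).$$
Hence $T_i'\ge t_{\mathcal A}$ for every $i\in\mathcal A$ with $W_i\le\sqrt{\omega_n}$. By Markov's inequality, these taxa form a fraction $1-o_{\mathbb P}(1)$ of $\mathcal A$. They number more than $|\mathcal A|/2$ and have p-values at most $q|\mathcal A|/(2m)$, so BH rejects all of them. ∎

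### Proof of Theorem 3

The conditional mean count is $\chi_{is}=\lambda X_{is}/(S_s/m)$. All positive and negative moments of $X_{is}$ are bounded. By Jensen's inequality, so are those of $S_s/m$. In group $u$, the law of large numbers gives $S_s/m\to s_u$ in probability, where $0<s_0<s_1$.

(a) By Lemma S7, $\mathrm{var}\{\log(Y_{is}+\frac12)\}\le C$. Let $\mathcal D_i$ be the difference between the two group means of $\log(Y_{is}+\frac12)$. Then $\mathrm{var}(\mathcal D_i)\le C/n$. LinDA's statistic has the form $\sqrt n(\mathcal D_i-\vartheta)/(2\hat s_i)$, where $\vartheta$ is common to all taxa. The CLR residual variance $\hat s_i^2$ satisfies $\mathbb E\hat s_i^2\le C$.

Pass to a subsequence on which $\lambda$ converges in $[c,\infty]$. We claim that there are numbers $c_n'$ and a nonconstant real-analytic function $\phi$ such that, uniformly over the null taxa,
$$\lambda^2(\mathbb E\mathcal D_i-c_n')=\phi(\beta_i)+o(1).\tag{S10}$$

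Suppose first that $\lambda\to\infty$. The group difference of $\mathbb E\log(X_{is}/S_s)$ is the same for all null taxa, and we take it as $c_n'$. In group $u$,
$$\lambda^2\,\mathbb E\chi_{is}^{-2}=s_u^2e^{2-2\beta_i}+o(1).$$
Lemma S7 gives (S10) with $\phi(\beta)=-(s_1^2-s_0^2)e^{2-2\beta}/24$.

Suppose next that $\lambda\to\lambda_0<\infty$. Let $\phi_0(x)=\mathbb E\log\{\mathrm{Poisson}(\lambda_0e^{x+\epsilon})+\frac12\}$, with $\epsilon\sim N(0,1)$. Poisson approximation and uniform integrability give (S10) with $c_n'=0$ and
$$\phi(\beta)=\lambda_0^2\{\phi_0(\beta-\log s_1)-\phi_0(\beta-\log s_0)\}.$$
The function $\phi_0$ is a Gaussian convolution of a function of at most linear growth, so it is analytic. The limits of $\phi$ at $-\infty$ and $+\infty$ are $0$ and $\lambda_0^2\log(s_0/s_1)\ne0$, so $\phi$ is nonconstant. This proves the claim.

Since $\lambda^4/n\to0$, the empirical distribution of $\lambda^2(\mathcal D_i-c_n')$ over the null taxa converges in probability to the law of $\phi(U)$, with $U$ uniform on $[0,1]$. This law has no atoms, so the distribution functions converge uniformly. Consequently, the largest number of null $\mathcal D_i$ in any interval of length $o(\lambda^{-2})$ is $o_{\mathbb P}(m)$.

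Choose $\omega_n\to\infty$ with $\omega_n/\sqrt n=o(\lambda^{-2})$. All but $o_{\mathbb P}(m)$ taxa have $\hat s_i\le\omega_n$. For any fixed $t$ and any choice of $\vartheta$, all but $o_{\mathbb P}(m)$ null statistics therefore exceed $t$ in absolute value. Take $t$ large enough that the corresponding p-values are below $q/2$. These taxa number more than $m/2$, so BH rejects all of them. Hence $\mathrm{FDP}\ge4/5-o_{\mathbb P}(1)$.

(b) Let $N=\lambda m$. By Lemma S7, the variables $\log(Y_{is}+\frac12)-\log(X_{is}/S_s)-c_N$ have mean $O(\lambda^{-2})$ and variance $O(\lambda^{-1})$, and they are independent over $s$. Their difference of group means has mean square $O\{\lambda^{-4}+(n\lambda)^{-1}\}=o(1/n)$. Centering across taxa preserves this bound. ∎
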